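\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\begin{document}
\title[Pontryagin principle for continuous dynamics]{The Pontryagin principle for continuous dynamics in Banach spaces: the thresholds of Osgood and Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximum principle for $x'=Ax+f(t,x,u)$ in a Banach space, when $f$ is continuous and is differentiable in the state only along the optimal process, with an integrable bound on its difference quotients there. For piecewise continuous controls and finitely many differentiable terminal constraints, the principle holds for all fields with a given modulus of continuity if and only if the semigroup is compact or the modulus satisfies Osgood's condition. Otherwise it fails with one linear equality constraint, although every Cauchy problem is uniquely solvable. Without equality constraints, solvability suffices. For an infinite-dimensional equality constraint we use measurable controls and the usual condition on the linearized reachable set. We then prove the principle for a class of compact non-Lipschitz perturbations of Lipschitz fields, under strict differentiability of the constraint and of the Lipschitz part along the process. In $\ell^2$, this last principle fails for every non-Lipschitz modulus.
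\end{abstract}
\maketitle

\section{Introduction}
We consider the following problem of Bolza.
\[
(\mathcal B)\left\{
\begin{array}{cl}
{\rm Maximize} & \int_0^T f^0(t,x(t),u(t))dt+g^0(x(T))\\
{\rm subject\;to} & x\in C^0([0,T],\Omega),\; u\in NPC^0([0,T],U)\\
 & x'=Ax+f(t,x,u),\; x(0)=\xi_0\\
 & g^\alpha(x(T))\ge0\;\;(1\le\alpha\le m),\quad h^\beta(x(T))=0\;\;(1\le\beta\le q).
\end{array}\right.
\]
Here $\Omega$ is open in a real Banach space $E$, and $U$ is a metric space. The operator $A$ generates a strongly continuous semigroup $S$, and the equation is understood in the mild sense. Ordinary differential equations correspond to $A=0$. The mappings $f^0$ and $f$ are always continuous on $[0,T]\times\Omega\times U$. The controls are piecewise continuous (see Section 2). We write $(\mathcal M)$ for the problem of Mayer, in which $f^0=0$.

For $A=0$, Blot and Yilmaz \cite{BY1} showed that the terminal functions need to be differentiable only at the optimal endpoint. Their dynamics are continuously differentiable in the state, and they are still Lipschitz near the trajectory in the sequel \cite{BY2}. In finite dimension no Lipschitz condition is needed, by the {\L}ojasiewicz refinement of the principle and its extensions by Sussmann \cite{Su1,Su2}. We ask how much regularity is needed in a Banach space. The answer depends on the number of terminal equalities.

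A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:\R_+\to\R_+$ which vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1dr/\omega(r)=\infty$, and \emph{Lipschitz} if $\omega(r)/r$ is bounded. We say that $f$ \emph{has modulus} $\omega$ if $\|f(t,\xi,\zeta)-f(t,\xi',\zeta)\|\le\omega(\|\xi-\xi'\|)$ for all values of the variables. The semigroup is \emph{compact} if $S(t)$ is compact for all $t>0$. The Hausdorff measure of noncompactness is denoted by $\chi$.

\begin{theorem}\label{th1}
Let $(x_0,u_0)$ be a solution of $(\mathcal B)$. Assume (A1)--(A3), and either (A4) or (A4').
\begin{itemize}
\item[(A1)] The $g^\alpha$, $0\le\alpha\le m$, are Hadamard differentiable at $x_0(T)$.
\item[(A2)] The $h^\beta$ are continuous near $x_0(T)$ and Hadamard differentiable at $x_0(T)$.
\item[(A3)] For a.e.\ $t$, the mappings $f(t,\cdot,u_0(t))$ and $f^0(t,\cdot,u_0(t))$ have Fr\'echet differentials $B(t)$ and $B^0(t)$ at $x_0(t)$. There are $r>0$ and $k\in L^1(0,T)$ such that, for a.e.\ $t$ and for $\|y\|\le r$,
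\[
\|f(t,x_0(t)+y,u_0(t))-f(t,x_0(t),u_0(t))\|\le k(t)\|y\|,
\]
and likewise for $f^0$.
\item[(A4)] For each finite set $V\subset U$ there are $r>0$ and an Osgood modulus $\omega$ such that
\[
\chi\big(S(s)f(t,D,\zeta)\big)\le\omega(\chi(D))
\]
for $s\in(0,T]$, $t\in[0,T]$, $D\subset\overline B(x_0(t),r)$ and $\zeta\in V\cup\{u_0(t)\}$.
\item[(A4')] $q=0$, and the state equation has a solution on $[0,T]$ for every control which differs from $u_0$ on a set of small enough measure.
\end{itemize}
Then there are $(\lambda_\alpha)_{0\le\alpha\le m}$, $(\mu_\beta)_{1\le\beta\le q}$ and $p:[0,T]\to E^*$ with the following properties.
\begin{itemize}
\item[(NN)] The $\lambda_\alpha$ and the $\mu_\beta$ are not all zero.
\item[(Si)] $\lambda_\alpha\ge0$ for $0\le\alpha\le m$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for $1\le\alpha\le m$.
\item[(TC)] $p(T)=\sum_\alpha\lambda_\alpha Dg^\alpha(x_0(T))+\sum_\beta\mu_\beta Dh^\beta(x_0(T))$.
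\item[(AE)] $p(t)=p(T)R(T,t)+\lambda_0\int_t^TB^0(s)R(s,t)ds$.
\item[(MP)] For all $t$, $u_0(t)$ maximizes $\lambda_0f^0(t,x_0(t),\cdot)+p(t)f(t,x_0(t),\cdot)$ on $U$.
\end{itemize}
\end{theorem}

In this statement $R$ is the resolvent of $y'=(A+B(t))y$, so that (AE) is the integrated form of the adjoint equation. We say that \emph{the principle holds} when these six conditions can be satisfied. Assumption (A4) is automatic if $\dim E<\infty$ or if $S$ is compact. It also holds if $f$ is the sum of a field with an Osgood modulus and a compact field. The next theorem shows that it is sharp.

\begin{theorem}\label{th2}
Suppose that $S(T)$ is not compact and that the modulus $\omega$ is not Osgood. Then there is a problem $(\mathcal M)$, with $\Omega=E$, $\xi_0=0$, $U=\{-1,0,1\}$, $m=0$ and $q=1$, which has the following properties.
\begin{itemize}
\item[(i)] $g^0,h^1\in E^*$. The field $f$ is bounded, has modulus $\omega$, and $f(\cdot,\cdot,0)=0$.
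\item[(ii)] For every measurable control, initial time and initial state, the state equation has exactly one solution up to time $T$.
\item[(iii)] The process $(0,0)$ is optimal, even among measurable controls, and the principle does not hold for it.
\end{itemize}
\end{theorem}

\begin{corollary}\label{co1}
Fix $E$, $A$ and a modulus $\omega$. The principle holds, for all horizons, at all solutions which satisfy (A1)--(A3) of all problems $(\mathcal B)$ whose field has modulus $\omega$, if and only if $S$ is compact or $\omega$ is Osgood. The equivalence remains true if only uniquely solvable systems are considered.
\end{corollary}

Thus the {\L}ojasiewicz refinement is valid for compact semigroups, such as the heat semigroup of a bounded domain. It is false for every group on an infinite-dimensional space. For ordinary differential equations it characterizes the finite dimension.

We turn to infinitely many equalities, which include the case of a prescribed final state. Let $(\mathcal M_Y)$ be the problem of Mayer in which $U$ is separable, the controls are measurable, and the equality constraint is $h(x(T))=0$ with $h$ valued in a Banach space $Y$. We set
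\begin{align*}
\Delta(t,\zeta)&:=f(t,x_0(t),\zeta)-f(t,x_0(t),u_0(t)),\\
\Lambda(u)&:=\int_0^TR(T,t)\Delta(t,u(t))dt.
\end{align*}

\begin{theorem}\label{th3}
Let $(x_0,u_0)$ be a solution of $(\mathcal M_Y)$ which satisfies (A3) and the following assumptions.
\begin{itemize}
\item[(B1)] At $x_0(T)$, the $g^\alpha$ are Fr\'echet differentiable and $h$ is strictly differentiable.
\item[(B2)] On $\{(t,\xi):\|\xi-x_0(t)\|\le r\}\times U$ we have $f=f_1+f_2$, with $f_1$ and $f_2$ continuous. The mapping $f_1$ is bounded and $L$-Lipschitz in $\xi$, and $f_1(t,\cdot,u_0(t))$ is strictly differentiable at $x_0(t)$ for a.e.\ $t$. The range of $f_2$ is relatively compact, and $f_2(t,x_0(t)+y,\zeta)\to f_2(t,x_0(t),\zeta)$ as $y\to0$, uniformly in $(t,\zeta)$.
\item[(B3)] The set $Q$ of all $Dh(x_0(T))\Lambda(u)$ is contained in a closed subspace of $Y$ in which its closure has nonempty interior.
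\end{itemize}
Then the principle holds, with $\mu\in Y^*$, with the term $\mu Dh(x_0(T))$ in (TC), and with (MP) valid for a.e.\ $t$.
\end{theorem}

Assumption (B3) follows from the classical condition of finite codimension. Without a condition of this kind the principle is false even for linear systems; see \cite{Fa,LY}. Assumption (B2) covers, for example, the wave equation $z_{tt}=z_{ss}+\varphi(z)+u$ in $H^1_0(0,1)\times L^2(0,1)$, with $U$ bounded in $L^2$ and $\varphi$ merely continuous. In this setting Osgood's condition is no longer sufficient.

\begin{theorem}\label{th4}
Let $\omega$ be a modulus which is not Lipschitz. There is a problem $(\mathcal M_Y)$ with $E=Y=\ell^2$, $A=0$, $m=0$ and continuous linear $g^0$ and $h$, which has the following properties. The field is bounded and has modulus $\omega$, and all Cauchy problems are uniquely solvable. There is an optimal process, with constant control $u_0$, such that $f(\cdot,\cdot,u_0)=0$, $Q$ is a ball, and the principle does not hold.
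\end{theorem}

\begin{corollary}\label{co2}
Consider the uniquely solvable problems of Mayer in $\ell^2$, with $A=0$, with $C^1$ terminal data, and with a bounded field of modulus $\omega$. Consider the solutions for which $f(t,\cdot,u_0(t))$ is $C^1$ with a derivative bounded uniformly in $t$. The principle holds for all of them
\begin{itemize}
\item[(a)] without equality constraints, for every $\omega$;
\item[(b)] with finitely many equalities, if and only if $\omega$ is Osgood;
\item[(c)] for $(\mathcal M_Y)$ under (B3), if and only if $\omega$ is Lipschitz.
\end{itemize}
\end{corollary}

Both corollaries follow at once from the theorems. The results compare with earlier work as follows.
\begin{itemize}
\item Theorem \ref{th1} provides the multipliers of \cite{Mi,BY1} and, for a metric space $U$, those of \cite{BY2}. Indeed their assumptions give a Lipschitz bound near the trajectory, hence (A3) and (A4). We use Michel's needles, and a fixed point argument in the manner of Halkin \cite{Ha}. The idea of including the trajectory in the fixed point problem comes from the finite-dimensional theory \cite{Su1,Su2}. The passage to Banach spaces uses the compactness methods of Pazy \cite{Pa} and M\"onch \cite{Mo}.
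\item Godunov \cite{Go} showed that Peano's theorem fails in every infinite-dimensional Banach space. Shkarin \cite{Sh} showed that Osgood's condition is sharp for existence in spaces having a complemented subspace with an unconditional basis. Such examples defeat the principle by leaving no competitors at all. In Theorem \ref{th2} all the competitors exist and are unique, and neither the space nor the semigroup is restricted.
\item What is lost in Theorem \ref{th2} is the continuity of the trajectory with respect to the thickness of the needles. This is the property that \cite{BY1} adds to Michel's proof. That uniqueness does not imply continuous dependence in infinite dimension is known; see De Blasi and Pianigiani \cite{DP}.
\item The principles of \cite{Fa,LY} for infinite-dimensional targets assume differentiable dynamics and rest on Ekeland's principle \cite{Ek}. For Theorem \ref{th3} we apply that principle to continuous families of controls, in the spirit of \cite{Fr}, and we conclude by Schauder's theorem. Theorem \ref{th4} adapts Kakutani's fixed point free shift \cite{Ka}.
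\end{itemize}
To our knowledge, these thresholds have not been identified before. Note that Theorem \ref{th3} requires optimality among measurable controls, and that the sharpness of the Lipschitz threshold is proved only for $\ell^2$ and $A=0$.

\section{Function spaces}
\subsection{Controls and trajectories}
As in \cite{BY1}, $NPC^0([0,T],U)$ consists of the functions which have one-sided limits everywhere and finitely many discontinuities, and which are right continuous on $[0,T)$ and continuous at $T$. Their ranges are relatively compact. We set
\[
M:=\sup_{[0,T]}\|S(t)\|\ge1,\qquad (S*\varphi)(t):=\int_0^tS(t-s)\varphi(s)ds .
\]
The state equation means that $x=S(\cdot)\xi_0+S*f(\cdot,x,u)$.

Under (A3), $\|B(t)\|\le k(t)$. For each $y$, the function $B(\cdot)y$ is strongly measurable, as a limit of difference quotients. Successive approximations give the bounded, strongly continuous resolvent $R(t,s)$, $s\le t$. For $\varphi\in L^1([0,T],E)$ and $y$ continuous, the variation of constants formula reads
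\begin{equation}\label{voc}
y=S*(By+\varphi)\iff y(t)=\int_0^tR(t,s)\varphi(s)ds\quad\hbox{for all }t.
\end{equation}
Recall also that Hadamard differentiability of $g$ at $\xi$ gives
\[
g(\xi+\varepsilon z+o(\varepsilon))=g(\xi)+\varepsilon Dg(\xi)z+o(\varepsilon),
\]
uniformly for $z$ in a compact set.

\subsection{Compactness}
We use two known results.

\begin{theorem}[\cite{He}]\label{heinz}
Let $\varphi_n:[0,T]\to E$, $n\ge1$, be strongly measurable and bounded in norm by one integrable function. Then $s\mapsto\chi(\{\varphi_n(s)\}_n)$ is integrable, and
\[
\chi\Big(\Big\{\int_0^T\varphi_n\Big\}_n\Big)\le2\int_0^T\chi(\{\varphi_n(s)\}_n)ds .
\]
\end{theorem}

\begin{theorem}[\cite{Mo}]\label{monch}
Let $\mathcal D\ni0$ be a closed convex subset of a Banach space, and let $\Psi:\mathcal D\to\mathcal D$ be continuous. Suppose that every countable set $C\subset\mathcal D$ with $C\subset\overline{\rm co}(\{0\}\cup\Psi(C))$ is relatively compact. Then $\Psi$ has a fixed point.
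\end{theorem}

\begin{lemma}\label{comp}
Let $\varphi_n$ be as in Theorem \ref{heinz}, with $\{\varphi_n(s)\}_n$ relatively compact for a.e.\ $s$. Then $\{S*\varphi_n\}_n$ is relatively compact in $C^0([0,T],E)$.
\end{lemma}
\begin{proof}
The values at each time form a relatively compact set, by Theorem \ref{heinz}. Moreover $\|S*\varphi_n(t+\tau)-S*\varphi_n(t)\|$ is at most
\[
M\int_t^{t+\tau}\sup_n\|\varphi_n(s)\|ds+M\int_0^T\sup_n\|(S(\tau)-I)\varphi_n(s)\|ds .
\]
This tends to $0$ with $\tau$, uniformly in $t$, because $S(\tau)\to I$ uniformly on compact sets. Ascoli's theorem applies.
\end{proof}

\section{The needlelike variations}
In this section $f^0=0$ and (A3) holds. Fix pairs $(t_i,v_i)_{1\le i\le N}$ with $0<t_1\le\dots\le t_N<T$ and $v_i\in U$. For $a\in\R^N_+$, let $b_i$ be the sum of the $a_j$ such that $j<i$ and $t_j=t_i$, and let
\[
I_i(a):=[t_i+b_i,\;t_i+b_i+a_i).
\]
These intervals are disjoint when $|a|:=\sum a_i$ is small. The control $u_a$ equals $v_i$ on $I_i(a)$ and $u_0$ elsewhere.

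Let $W\subset U$ be a compact set containing the $v_i$ and the range of $u_0$. By continuity and compactness, after reducing $r$, we have $\|f(t,\xi,\zeta)\|\le C_0$ for $\|\xi-x_0(t)\|\le r$ and $\zeta\in W$. We set
\begin{align*}
K(t)&:=2MC_0\exp\Big(M\int_0^tk\Big),\\
\mathcal Y_\varepsilon&:=\{y\in C^0([0,T],E):\|y(t)\|\le\varepsilon K(t)\hbox{ for all }t\},\\
\Phi_a(y)&:=S*\big(f(\cdot,x_0+y,u_a)-f(\cdot,x_0,u_0)\big).
\end{align*}
A fixed point $y$ of $\Phi_a$ gives a solution $x_0+y$ of the state equation for $u_a$. Such a solution need not exist, and it need not be unique.

\begin{lemma}\label{needle}
For $\varepsilon$ small and $|a|\le\varepsilon$, the following assertions hold.
\begin{itemize}
\item[(i)] $\Phi_a(\mathcal Y_\varepsilon)\subset\mathcal Y_\varepsilon$, and $(a,y)\mapsto\Phi_a(y)$ is continuous.
\item[(ii)] Every solution $x$ of the state equation for $u_a$ satisfies $x-x_0\in\mathcal Y_\varepsilon$ and
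\[
x(T)=x_0(T)+\sum_ia_iR(T,t_i)\Delta(t_i,v_i)+o(\varepsilon),
\]
uniformly with respect to $a$ and to the choice of $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\varepsilon K(T)<r$. When $\|y(s)\|\le r$, the integrand of $\Phi_a(y)$ is bounded by $2C_0$ on the needles and by $k(s)\|y(s)\|$ elsewhere. Since $K(t)=2MC_0+M\int_0^tkK$, the set $\mathcal Y_\varepsilon$ is invariant. If $a^n\to a$, then for all but finitely many $s$ we have $u_{a^n}(s)=u_a(s)$ for large $n$. Continuity follows by dominated convergence.

For a solution $x$, set $y:=x-x_0$. Gronwall's lemma, used up to the first time when $\|y\|=r$, shows that there is no such time and that $y\in\mathcal Y_\varepsilon$. Write the integrand as $By+\Delta(\cdot,u_a)+e$.

Outside the needles, $e$ is the Fr\'echet remainder of (A3). It is bounded by $2k\varepsilon K(T)$ and is $o(\varepsilon)$ for a.e.\ $s$. Dominated convergence, applied along any sequence of solutions with $\varepsilon\to0$, shows that the integral of $\|e\|$ there is $o(\varepsilon)$. On $I_i(a)$ we have
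\[
e=f(\cdot,x_0+y,v_i)-f(\cdot,x_0,v_i)-By .
\]
The first difference tends to $0$ uniformly, and the needles have measure at most $\varepsilon$. Hence $\|e\|_{L^1}=o(\varepsilon)$. We conclude by (\ref{voc}) and the right continuity of $s\mapsto R(T,s)\Delta(s,v_i)$.
\end{proof}

\section{Proof of the principle for the problems of Mayer and Bolza}
We prove Theorem \ref{th1}, first when $f^0=0$. Let $I$ consist of $0$ and of the indices $\alpha\ge1$ such that $g^\alpha(x_0(T))=0$. We write $Dg:=(Dg^\alpha(x_0(T)))_{\alpha\in I}$, $h:=(h^\beta)_\beta$ and $Dh:=Dh(x_0(T))$.

\subsection{Reduction to the finite dimension}
Let $\mathcal C\subset\R^I\times\R^q$ be the convex cone generated by $-\R^I_+\times\{0\}$ and by the vectors
\[
\nu(t,\zeta):=(Dg,Dh)R(T,t)\Delta(t,\zeta),\qquad 0<t<T,\;\zeta\in U .
\]
If $\mathcal C$ is not the whole space, a nonzero linear form $(\lambda,\mu)$ is nonpositive on it. Put $\lambda_\alpha:=0$ for $\alpha\notin I$, and define $p$ by (TC) and (AE). Then (NN), (Si) and (S$\ell$) hold, and $p(t)\Delta(t,\zeta)\le0$ on $(0,T)$. The inequality extends to $t=0$ and $t=T$ by continuity, which gives (MP).

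Suppose now that $\mathcal C$ is the whole space. We shall contradict optimality. Choose a simplex which contains the closed unit ball $\mathbb B$ of $\R^q$. For each vertex $\theta$, the vector $((1,\dots,1),\theta)$ belongs to $\mathcal C$. Collect the finitely many needles which represent these vectors, and interpolate by barycentric coordinates. We obtain pairs $(t_i,v_i)$ and an affine mapping $a:\mathbb B\to\R^N_+$ such that
\[
\sum_ia_i(\theta)\nu(t_i,v_i)=(\gamma(\theta),\theta),\qquad\gamma^\alpha(\theta)\ge1\quad(\alpha\in I).
\]
Let $c:=\max|a(\theta)|$. By Lemma \ref{needle}, (A1) and (A2), we can fix $\varepsilon>0$ so small that, for all $\theta\in\mathbb B$, every solution $x$ for the control $u_{\varepsilon a(\theta)}$ satisfies
\begin{equation}\label{gain}
\begin{gathered}
g^\alpha(x(T))>g^\alpha(x_0(T))\quad(\alpha\in I),\qquad g^\alpha(x(T))>0\quad(\alpha\notin I),\\
|\varepsilon^{-1}h(x(T))-\theta|\le1/2 .
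\end{gathered}
\end{equation}
Under (A4') such a solution exists and there is no equality to satisfy. This is the desired contradiction.

\subsection{Satisfying the equalities}
Assume (A4), with $V=\{v_1,\dots,v_N\}$ and $\varepsilon$ small enough for the corresponding radius. Let $\Pi$ be the nearest point projection onto $\mathbb B$. On $\mathcal D:=\mathcal Y_{c\varepsilon}\times\mathbb B$ we define
\[
\Psi(y,\theta):=\Big(\Phi_{\varepsilon a(\theta)}(y),\;\Pi\big(\theta-\varepsilon^{-1}h(x_0(T)+y(T))\big)\Big).
\]
This is a continuous mapping of $\mathcal D$ into itself, by Lemma \ref{needle} and (A2).

Let $C=\{(y_n,\theta_n)\}_n$ be contained in $\overline{\rm co}(\{0\}\cup\Psi(C))$. Set $\kappa(t):=\chi(\{y_n(t)\}_n)$, which is bounded and measurable. At each time $s$, the controls $u_{\varepsilon a(\theta_n)}$ take their values in the finite set $V\cup\{u_0(s)\}$. Taking the closed convex hull does not change $\chi$. Hence Theorem \ref{heinz} and (A4) give
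\[
\kappa(t)\le\chi\big(\{\Phi_{\varepsilon a(\theta_n)}(y_n)(t)\}_n\big)\le2\int_0^t\omega(\kappa(s))ds .
\]
The right-hand side $z(t)$ satisfies $z'\le2\omega(z)$ and $z(0)=0$. Since $\omega$ is Osgood, $z=0$.

Thus $\{y_n(s)\}_n$ is relatively compact for each $s$. By continuity of $f$, so is the set of the values at $s$ of the integrands of the $\Phi_{\varepsilon a(\theta_n)}(y_n)$. Lemma \ref{comp} shows that $\Psi(C)$ is relatively compact, and therefore so is $C$.

Theorem \ref{monch} provides a fixed point $(y,\theta)$. Then $x:=x_0+y$ is a solution for the control $u_{\varepsilon a(\theta)}$. By (\ref{gain}), $\theta-\varepsilon^{-1}h(x(T))$ lies in $\mathbb B$. It therefore equals its projection $\theta$, which means that $h(x(T))=0$. The process is admissible and strictly better than $(x_0,u_0)$, a contradiction.

\subsection{The problem of Bolza}
Add a state variable $\sigma$, with $\sigma'=f^0(t,x,u)$ and $\sigma(0)=0$, and maximize $\sigma(T)+g^0(x(T))$. The state space is $\R\times E$ with the maximum norm, and the semigroup is $I\oplus S$.

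Assumptions (A1)--(A3) and (A4') are preserved. So is (A4), because $f^0$ is bounded near the trajectory for the controls concerned, and a bounded scalar component does not contribute to $\chi$. The new resolvent sends $(\sigma,z)$, from time $t$ to time $T$, to
\[
\Big(\sigma+\int_t^TB^0(s)R(s,t)z\,ds,\;R(T,t)z\Big).
\]
Hence the new adjoint function is $(\lambda_0,p)$, with $p$ given by (TC) and (AE). Theorem \ref{th1} is proved.

\section{Failure of the principle with one equality}
From now on, $\vartheta_1$ and $\vartheta_2$ are nonnegative continuous functions on $[0,T]$ which are positive exactly on $(0,T/2)$ and $(T/2,T)$ respectively.

\subsection{An example with differentiable dynamics}
This example shows the mechanism. It also shows that the continuity of $D_2f$ cannot simply be deleted from the assumptions of \cite{BY1}, even if the optimal field is zero and solutions are unique.

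Let $A=0$, $x=(a,b,c,y)\in\R^3\times\ell^2$, $\xi_0=0$ and $U=\{-1,0,1\}$. Choose a smooth path $e(a)$, $a>0$, in the unit sphere of $\ell^2$, which tends weakly to $0$ as $a\to0$. Let $\gamma(b)=e^{-1/b}$ for $b>0$ and $\gamma(b)=0$ otherwise. Let $\phi:\R\to[0,1]$ be smooth, with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Set $G=0$ for $a\le0$ and
\[
G(a,b,y):=\gamma'(b)\,\phi\big(a^{-2}\|y-\gamma(b)e(a)\|^2\big)\,e(a)\qquad(a>0).
\]
By weak convergence, $G$ vanishes near each point with $a=0$ and $(b,y)\ne(0,0)$. At the origin, $\|G\|\le\gamma'(b)=o(|b|)$. So $G$ is Fr\'echet differentiable everywhere, and smooth except at the origin.

We maximize $b(T)$ subject to $a(T)+c(T)=0$, for the system
\[
a'=u\vartheta_1,\qquad(b,c,y)'=u^2\vartheta_2\big(1,\;\|y\|^2-\tfrac12\gamma(b)^2,\;G(a,b,y)\big).
\]
All Cauchy problems are uniquely solvable, since $a$ is constant after $T/2$ and $G(a,\cdot,\cdot)$ is smooth and bounded. If $a(T)>0$, then $y=\gamma(b)e(a)$ after $T/2$, so $c(T)\ge0$ and the constraint fails. If $a(T)\le0$, then $y=0$ and $c(T)=-\frac12\int_0^{b(T)}\gamma^2$, so the constraint forces $b(T)=0$. Hence $(0,0)$ is optimal. For this process (MP) reads
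\begin{equation}\label{nomp}
\mu u\vartheta_1(t)+\lambda_0u^2\vartheta_2(t)\le0\qquad\hbox{for all $t$ and $u=\pm1$}.
\end{equation}
With (Si) this gives $\mu=\lambda_0=0$, contrary to (NN).

\subsection{An amplifying field}
We now work under the assumptions of Theorem \ref{th2}. Replacing $\omega$ by $\min(\omega,1)$, we may assume that $\omega\le1$.

\begin{lemma}\label{mod}
Let $\Gamma\subset E$ be nonempty and $0<\eta\le1$. Set $G(0):=0$ and, for $y\neq0$,
\[
\kappa(y):=\Big(1-\frac{{\rm dist}(y,\Gamma)}{\eta\|y\|}\Big)_+,\qquad G(y):=\omega(\|y\|)\,\kappa(y)\,\frac y{\|y\|}.
\]
Then $G$ has modulus $(1+8/\eta)\omega$. It is locally Lipschitz on $E\setminus\{0\}$, with constants independent of $\Gamma$.
\end{lemma}
\begin{proof}
Let $0<\|y'\|\le\|y\|$ and $d:=\|y-y'\|$. The function $\min({\rm dist}(\cdot,\Gamma),\eta\|\cdot\|)$ is $1$-Lipschitz, whence $|\kappa(y)-\kappa(y')|\le2d/(\eta\|y\|)$. The normalized vectors differ by at most $2d/\|y\|$. Thus
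\[
\|G(y)-G(y')\|\le\omega(\|y\|)-\omega(\|y'\|)+\frac{4d}{\eta\|y\|}\,\omega(\|y\|).
\]
Both assertions follow from the concavity of $\omega$ and from $d\le2\|y\|$.
\end{proof}

Since $S(T)$ has infinite rank, there are $v_1,v_2,v_3\in E$ and $\ell_1,\ell_2,\ell_3\in E^*$ with $\ell_iS(T)v_j=\delta_{ij}$. The subspace $E_0:=\bigcap_i\ker(\ell_iS(T))$ has finite codimension, so $S(T)$ is not compact on it. Hence there are $\delta_0>0$ and unit vectors $w_n\in E_0$ such that the vectors $z_n:=S(T)w_n$ satisfy
\[
{\rm dist}(z_n,F_{n-1})\ge\delta_0,\qquad F_n:={\rm span}(z_1,\dots,z_n),\quad F_0:=\{0\}.
\]
If $0\le s\le1$, the distance from $(1-s)z_n+sz_{n+1}$ to $F_{n-1}$ is at least
\[
\max\big(s\delta_0,\;(1-s)\delta_0-sM\big)\ge\delta:=\delta_0^2/(2\delta_0+M).
\]
Let $w:(0,\infty)\to E_0$ be a smooth path which equals $w_1$ on $[1,\infty)$ and describes the segment $[w_{n+1},w_n]$ on $[1/(n+1),1/n]$. Put $Z(a):=S(T)w(a)$. Then $\|Z(a)\|\ge\delta$, and therefore
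\begin{equation}\label{size}
\delta/M\le\|S(t)w(a)\|\le M\qquad(0\le t\le T).
\end{equation}
Moreover, for each $a>0$,
\begin{equation}\label{sep}
\|Z(a')-Z(a)\|\ge\delta\quad\hbox{for all small enough }a'>0.
\end{equation}

Choose a continuous function $\sigma$ which is zero on $(-\infty,0]$, positive on $(0,\infty)$ and constant on $[1,\infty)$. We require that $P:=\sigma w$, extended by $0$, be $C^2$ on $\R$ with bounded derivatives. To obtain $\sigma$, sum a smooth partition of unity of $(0,\infty)$ with sufficiently small positive coefficients.

Let $\kappa(t,y)$ and $G(t,y)$ be the functions of Lemma \ref{mod} for
\[
\eta:=\delta/(8M^2),\qquad\Gamma_t:=\{\rho S(t)w(a):0<a\le1,\;\rho\ge\sigma(a)\}.
\]
Call $a\in(0,1]$ \emph{active} at $(t,y)$ if $\|y-\rho S(t)w(a)\|<\eta\|y\|$ for some $\rho\ge\sigma(a)$. In that case (\ref{size}) gives
\begin{equation}\label{act}
\frac{\|y\|}{2M}\le\rho\le\frac{2M\|y\|}\delta,\qquad\|Z(a)-\rho^{-1}S(T-t)y\|\le2M^2\eta=\frac\delta4 .
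\end{equation}

\begin{lemma}\label{escape}
If $a_j$ is active at $(t_j,y_j)$ and the vectors $S(T-t_j)y_j/\|y_j\|$ form a relatively compact set, then $\inf_ja_j>0$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, $a_j\to0$ and $\rho_j^{-1}S(T-t_j)y_j$ converges, since $\|y_j\|/\rho_j\le2M$. By (\ref{act}), $\|Z(a_i)-Z(a_j)\|<\delta$ for all large $i$ and $j$. This contradicts (\ref{sep}).
\end{proof}

\begin{lemma}\label{uniq}
The mapping $G$ is continuous on $[0,T]\times E$. For each bounded measurable $\tau\ge0$, every forward Cauchy problem for $y'=Ay+\tau(t)G(t,y)$ has exactly one mild solution up to time $T$. The solution starting from $y_1$ at time $t_1$ is, at each time $t$, a scalar multiple of $S(t-t_1)y_1$.
\end{lemma}
\begin{proof}
Near a point $(t,y)$ with $y\ne0$, Lemma \ref{escape} and (\ref{act}) confine the active pairs $(a,\rho)$ to a compact set. There $\kappa$ is the maximum of a jointly continuous function over a compact set of parameters, so it is continuous. Continuity at $y=0$ follows from $\|G\|\le\omega(\|y\|)$.

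The field is bounded, and locally Lipschitz where $y\ne0$. So a solution exists and is unique until it reaches $0$, and it can then be continued by $0$. While $y\neq0$, the equation has the form $y'=Ay+n(t)y$ with $n$ scalar and locally bounded. Therefore
\begin{equation}\label{ray}
y(t)=\exp\Big(\int_s^tn\Big)S(t-s)y(s).
\end{equation}

It remains to exclude a solution with $y(t_1)=0$ and $y\ne0$ on $(t_1,t_2]$. By (\ref{ray}), all the vectors $S(T-s)y(s)$, $t_1<s\le t_2$, lie on one line. After division by $\|y(s)\|$ they form a relatively compact set. Suppose that $\kappa(s_j,y(s_j))>0$ for a sequence $s_j\downarrow t_1$, and let $a_j$ be active at these points. Then $\sigma(a_j)\le2M\|y(s_j)\|/\delta\to0$, so $a_j\to0$, contrary to Lemma \ref{escape}. Hence $G(s,y(s))=0$ near $t_1$. This gives $y=0$ near $t_1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Since $\omega$ is not Osgood, $\Theta(\rho):=\int_0^\rho dr/\omega(r)$ is finite. It is a homeomorphism of $\R_+$, and its inverse is $1$-Lipschitz. The function
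\[
\psi(b):=\omega\Big(\frac\delta M\,\Theta^{-1}\Big(\frac{b_+}M\Big)\Big)
\]
has modulus $\omega$, and is positive exactly for $b>0$.

To $(t,x)$ we associate the coordinates
\[
(a,b,c):=(\ell_iS(T-t)x)_{1\le i\le3},\qquad y:=x-S(t)(av_1+bv_2+cv_3).
\]
They are continuous in $(t,x)$, and linear in $x$ with uniformly bounded norms. They satisfy $\ell_iS(T-t)y=0$. Define $g^0:=\ell_2$, $h^1:=\ell_1+\ell_3$ and
\begin{align*}
f(t,x,u):={}&u\,\vartheta_1(t)\,S(t)\big(v_1+P'(a)\big)\\
&+u^2\vartheta_2(t)\Big(S(t)v_2+\big(\omega(\|y\|)-\psi(b)\big)S(t)v_3+G(t,y)\Big).
\end{align*}
This field is continuous and bounded. A bounded Lipschitz mapping has modulus a multiple of $\omega$, and so has $G$. Taking $\vartheta_1$ and $\vartheta_2$ small, we obtain (i).

In the coordinates, the state equation reads
\begin{gather*}
a'=u\vartheta_1,\qquad b'=u^2\vartheta_2,\qquad c'=b'\,\big(\omega(\|y\|)-\psi(b)\big),\\
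y'=Ay+a'S(t)P'(a)+b'G(t,y).
\end{gather*}
It is solved by quadratures on $[0,T/2]$, and by Lemma \ref{uniq} on $[T/2,T]$. The relations $\ell_iS(T-t)y=0$ are preserved, because $P'$ is valued in $E_0$ and by the last assertion of that lemma. This proves (ii).

Start from $\xi_0=0$ with any measurable control. On $[0,T/2]$ we have $b=c=0$ and $y(t)=S(t)P(a(t))$. After $T/2$, the coordinate $a$ is constant. The constraint is $a(T)+c(T)=0$.

If $a\le0$, then $y=0$ after $T/2$, and $c(T)=-\int_0^{b(T)}\psi$. The constraint forces $b(T)=0$.

If $a>0$, put $N(t):=\|S(t)w(a)\|$. By uniqueness, $y(t)=\rho(t)S(t)w(a)$ after $T/2$, where
\[
\rho(T/2)=\sigma(a),\qquad\rho'=b'\,\omega(\rho N)/N .
\]
Indeed $\rho\ge\sigma(a)$, so that $\kappa=1$ along this curve. Concavity and $N\le M$ give $\rho'\ge b'\omega(\rho)/M$. Hence $\Theta(\rho)\ge b/M$, however small $\sigma(a)$ is. With (\ref{size}) we obtain $\omega(\|y\|)\ge\psi(b)$. Thus $c(T)\ge0$, and the constraint fails.

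Every admissible process therefore has payoff $b(T)=0$, and $(0,0)$ is optimal. Along this process $B=0$ and
\[
p(t)=\big(\lambda_0\ell_2+\mu(\ell_1+\ell_3)\big)S(T-t).
\]
Since $P'(0)=0$, condition (MP) is again (\ref{nomp}), which contradicts (NN). This proves (iii).

\section{Infinitely many equalities}
\subsection{Mixing of controls}
We work under the assumptions of Theorem \ref{th3}. The space $\mathcal U$ of measurable controls is complete for $d(u,v):=T^{-1}{\rm meas}\{u\ne v\}$; see \cite{Ek}. Since $\Delta$ is bounded, $\Lambda$ is bounded and Lipschitz on $\mathcal U$.

\begin{lemma}\label{mix}
Let $\mathcal P$ be a compact metric space, $u:\mathcal P\to\mathcal U$ be continuous, and $v_1,\dots,v_N\in\mathcal U$. Let $\theta_i:\mathcal P\to\R_+$ be continuous, with constant sum $s\le1$. Then there is a continuous $w:\mathcal P\to\mathcal U$ such that $d(w,u)\le s$ on $\mathcal P$ and
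\[
\Lambda(w)-(1-s)\Lambda(u)-\sum_i\theta_i\Lambda(v_i)
\]
is uniformly as small as we wish.
\end{lemma}
\begin{proof}
Cut $[0,T]$ into $n$ equal intervals. In each of them, use $v_1,\dots,v_N$ on consecutive subintervals of relative lengths $\theta_1(\pi),\dots,\theta_N(\pi)$, and use $u(\pi)$ on the remainder. This control depends continuously on $\pi$.

Let $J$ be the union of the subintervals of one type, of relative length $\theta$. If $\varphi$ is continuous, then $\int_J\varphi-\theta\int_0^T\varphi\to0$ as $n\to\infty$, uniformly in $\pi$. By density this holds uniformly for $\varphi$ in a compact subset of $L^1([0,T],E)$. The integrands of the $\Lambda(v_i)$ and of the $\Lambda(u(\pi))$ form such a subset.
\end{proof}

In particular, the closure of $\Lambda(\mathcal U)$ is convex.

\subsection{Proof of Theorem \ref{th3}}
We keep the notations $I$, $Dg$ and $Dh$ of Section 4.

\emph{Step 1: separation.} Suppose that a nonzero $(\lambda,\mu)\in\R^I_+\times Y^*$ satisfies
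\begin{equation}\label{intmp}
(\lambda Dg+\mu Dh)\Lambda(u)\le0\qquad\hbox{for all }u\in\mathcal U .
\end{equation}
Take $u$ equal to $\zeta$ on an arbitrary measurable set and to $u_0$ elsewhere, and let $\zeta$ run through a countable dense subset of $U$. We obtain (MP) almost everywhere, so the principle holds.

Assume therefore that there is no such pair. Then $Q$ lies in no proper closed subspace, and by (B3) its closure has nonempty interior in $Y$. Since $\Lambda$ is bounded, the closed convex set
\[
\mathcal C:=\overline{(Dg,Dh)\Lambda(\mathcal U)-\R^I_+\times\{0\}}
\]
has nonempty interior. It contains $0$, and a supporting functional at $0$ would satisfy (\ref{intmp}). So $0$ is interior to $\mathcal C$. Hence there is $\delta>0$ with two properties.
\begin{itemize}
\item[(a)] The closure of $Q$ contains the closed ball of radius $\delta$.
\item[(b)] For each $\eta>0$ there is $v\in\mathcal U$ such that $\|Dh\,\Lambda(v)\|<\eta$ and all the components of $Dg\,\Lambda(v)$ exceed $\delta$.
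\end{itemize}
We shall choose $\eta\in(0,1)$ small, and then $\varepsilon$ small. The constants $C$ depend on neither of them, and $o(\cdot)$ refers to $\varepsilon\to0$.

\emph{Step 2: freezing the compact part.} Let $B_1(t)$ be the differential of $f_1(t,\cdot,u_0(t))$ at $x_0(t)$, and let $B_2:=B-B_1$. For a.e.\ $t$ the operator $B_2(t)$ is compact, being the Fr\'echet differential of a compact mapping. Its norm is at most $k(t)+L$. Set
\begin{align*}
N(t,y,\zeta)&:=f_1(t,x_0(t)+y,\zeta)-f_1(t,x_0(t),\zeta)-B_1(t)y,\\
\varrho(t,y,\zeta)&:=f_2(t,x_0(t)+y,\zeta)-f_2(t,x_0(t),\zeta)-B_2(t)y .
\end{align*}
The closed convex hull $\mathcal K(t)$ of $\varrho(t,\overline B(0,r),U)$ is compact, contains $0$, and is bounded by an integrable function of $t$. By Lemma \ref{comp}, the set
\[
\mathcal P:=\overline{\{S*\varphi:\ \varphi(t)\in\mathcal K(t)\hbox{ a.e.},\ \|\varphi\|_{L^1}\le\eta\varepsilon\}}
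\]
is a compact convex subset of $C^0([0,T],E)$.

For $\pi\in\mathcal P$ and $d(u,u_0)\le2\varepsilon$, consider the equation
\begin{equation}\label{frozen}
y=\pi+S*\big(By+\Delta(\cdot,u)+N(\cdot,y,u)\big).
\end{equation}
Its integrand is Lipschitz in $y$, with an integrable constant. So it has a unique solution $y_{\pi,u}$. By Gronwall's lemma, $\|y_{\pi,u}\|_\infty\le C\varepsilon$, and $y_{\pi,u}$ is $C$-Lipschitz in $(\pi,u)$. If $\pi=S*\varrho(\cdot,y_{\pi,u},u)$, then $x_0+y_{\pi,u}$ solves the state equation for $u$.

We claim that, uniformly in $\pi$, $u$ and $v$,
\begin{align}
\|y_{\pi,u}(T)-y_{\pi,v}(T)-\Lambda(u)+\Lambda(v)\|&\le o(1)\,d(u,v),\label{e1}\\
\|y_{\pi,u}(T)-\Lambda(u)\|&\le C\eta\varepsilon+o(\varepsilon),\label{e2}\\
\|\varrho(\cdot,y_{\pi,u},u)\|_{L^1}&=o(\varepsilon).\label{e3}
\end{align}
By (\ref{voc}), to prove (\ref{e1}) it suffices to bound the $L^1$ norm of $N(\cdot,y_{\pi,u},u)-N(\cdot,y_{\pi,v},v)$. There are three sets of times.
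\begin{itemize}
\item On $\{u\ne v\}$ each term is $O(\varepsilon)$, and the measure is $Td(u,v)$.
\item On $\{u=v\ne u_0\}$ the difference is $O(d(u,v))$, and the measure is $O(\varepsilon)$.
\item On $\{u=v=u_0\}$ the difference divided by $d(u,v)$ is bounded, and it tends to $0$ almost everywhere by strict differentiability. Dominated convergence applies along any sequence with $\varepsilon\to0$.
\end{itemize}
Estimate (\ref{e2}) follows from (\ref{e1}) with $\pi=0$ and $v=u_0$, since $y_{0,u_0}=0$ and $\|\pi\|_\infty\le M\eta\varepsilon$. For (\ref{e3}), use the Fr\'echet differentiability and dominated convergence on $\{u=u_0\}$. On the complement, which has measure $O(\varepsilon)$, use the last condition of (B2) and the integrability of $k$.

\emph{Step 3: a continuous family which satisfies the equality.} Set $F(\pi,u):=h(x_0(T)+y_{\pi,u}(T))$. The strict differentiability of $h$ and (\ref{e1}) give
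\begin{equation}\label{e4}
\|F(\pi,u)-F(\pi,v)-Dh\,(\Lambda(u)-\Lambda(v))\|\le o(1)\,d(u,v).
\end{equation}
Mix $u_0$ with the control of (b), with weight $\varepsilon$. We obtain $u_1$ such that
\[
d(u_1,u_0)\le\varepsilon,\qquad\|Dh\,\Lambda(u_1)\|\le\eta\varepsilon,
\]
and all the components of $Dg\,\Lambda(u_1)$ exceed $\delta\varepsilon$. By (\ref{e2}), $\|F(\pi,u_1)\|\le C\eta\varepsilon$ on $\mathcal P$ when $\varepsilon$ is small.

Let $\mathcal X$ be the complete space of continuous mappings from $\mathcal P$ into the closed ball of $\mathcal U$ with centre $u_1$ and radius $\varepsilon$, with the uniform metric $d_\infty$. The function
\[
\mathcal F(u):=\max_{\pi\in\mathcal P}\|F(\pi,u(\pi))\|
\]
is continuous on $\mathcal X$. Ekeland's principle provides $\bar u\in\mathcal X$ such that
\begin{equation}\label{ek}
d_\infty(\bar u,u_1)\le\frac{4C\eta\varepsilon}\delta,\qquad\mathcal F(w)\ge\mathcal F(\bar u)-\frac\delta4\,d_\infty(w,\bar u)\quad(w\in\mathcal X).
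\end{equation}
We take $\eta$ so small that the first bound is less than $\varepsilon$.

Suppose that $\mathcal F(\bar u)>0$. The continuous mapping $\pi\mapsto-\delta F(\pi,\bar u(\pi))/\mathcal F(\bar u)$ takes its values in the ball of radius $\delta$. By (a) and a partition of unity $(\theta_i)$ on $\mathcal P$, it is within $\delta/8$ of $\sum_i\theta_i(\pi)Dh\,\Lambda(v_i)$, for finitely many controls $v_i$.

Apply Lemma \ref{mix} to $\bar u$, with the weights $s\theta_i$ and with $s>0$ small. We obtain $w\in\mathcal X$ with $d_\infty(w,\bar u)\le s$. Since $\Lambda(\bar u(\pi))=O(\varepsilon)$, estimate (\ref{e4}) gives, for $\varepsilon$ small,
\[
\Big\|F(\pi,w(\pi))-\Big(1-\frac{s\delta}{\mathcal F(\bar u)}\Big)F(\pi,\bar u(\pi))\Big\|\le\frac{s\delta}2\qquad(\pi\in\mathcal P).
\]
Thus $\mathcal F(w)\le\mathcal F(\bar u)-s\delta/2$, contrary to (\ref{ek}). Hence $F(\pi,\bar u(\pi))=0$ for all $\pi\in\mathcal P$.

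\emph{Step 4: conclusion.} By (\ref{e3}), the mapping
\[
\pi\mapsto S*\varrho\big(\cdot,y_{\pi,\bar u(\pi)},\bar u(\pi)\big)
\]
sends $\mathcal P$ into itself when $\varepsilon$ is small. It is continuous by dominated convergence, so Schauder's theorem gives a fixed point $\pi$. Then $x:=x_0+y_{\pi,\bar u(\pi)}$ solves the state equation for $\bar u(\pi)$, and $h(x(T))=0$. By (B1), (\ref{e2}) and (\ref{ek}),
\[
g^\alpha(x(T))-g^\alpha(x_0(T))\ge\delta\varepsilon-C\eta\varepsilon-o(\varepsilon)>0\qquad(\alpha\in I),
\]
for $\eta$ and then $\varepsilon$ small enough. The inactive constraints remain satisfied. This contradicts optimality.

\subsection{Proof of Theorem \ref{th4}}
We may assume that $\omega\le1$. The quotient $\omega(\rho)/\rho$ is nonincreasing and tends to $\infty$ at $0$. For $s>0$, the set $\{\rho\in[0,1]:\rho\le s\omega(\rho)\}$ is therefore an interval $[0,\rho_0(s)]$, where $\rho_0$ is positive and nondecreasing. Put
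\[
\rho_1(b):=\int_0^{\min(b_+,1)}\rho_0(s)ds .
\]
This function is bounded, Lipschitz and nondecreasing. For $b>0$ it is positive, and
\begin{equation}\label{big}
b\,\omega(\rho)/\rho\ge1\qquad(0<\rho\le\rho_1(b)).
\end{equation}

Write the state as $(b,a,y)\in\R\times\ell^2\times\ell^2$, a space isometric to $\ell^2$, and start from $0$. The control is $(v,s)$, with $v$ in the closed unit ball of $\ell^2$ and $s\in[0,1]$. Let $\Sigma$ be the right shift and $e_1$ the first basis vector. We maximize $b(T)$ subject to $a(T)-y(T)=0$, for the system
\[
a'=\vartheta_1v,\qquad b'=\vartheta_2s,\qquad y'=\vartheta_2s\Big(\frac{\omega(\|a\|)}{\|a\|}\Sigma a+(\rho_1(b)-\|a\|)_+e_1\Big).
\]
The first term in the parentheses is $0$ when $a=0$. The field is bounded. By Lemma \ref{mod} with $\Gamma=\ell^2$, it has modulus $\omega$ when $\vartheta_2$ is small. Every Cauchy problem is solved uniquely by quadratures.

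Suppose that an admissible process ends at $(b,a,y)$ with $b>0$. Then
\[
a=y=\frac{b\,\omega(\|a\|)}{\|a\|}\Sigma a+\psi e_1,\qquad\psi:=\int_0^b(\rho_1(\tau)-\|a\|)_+d\tau .
\]
If $\|a\|\ge\rho_1(b)$, then $\psi=0$. Reading the coordinates in succession gives $a=0$, which is absurd. If $\|a\|<\rho_1(b)$, then $\psi>0$ and $a\neq0$. By (\ref{big}), all the coordinates of $a$ are then at least $\psi$, which is impossible in $\ell^2$.

So every admissible process has $b(T)=0$, and the zero process is optimal. Along it the field vanishes identically, and $Q$ is the ball of radius $\int_0^T\vartheta_1$. Condition (MP) reads
\[
\vartheta_1(t)\langle\mu,v\rangle+\lambda_0\vartheta_2(t)s\le0\qquad\hbox{for a.e.\ $t$ and all }(v,s).
\]
With (Si) it forces $\mu=0$ and $\lambda_0=0$, contrary to (NN).

\end{document}
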